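# Attention without Position: The Exact Loss of Two-Layer Transformers on Higher-Order Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Makkuva et al. (2024a) showed that a single-layer transformer attains the entropy rate of every binary first-order Markov chain. Their constructions use a positional embedding that is constant along the sequence, and their trained models learn one. We determine how far such position-free solutions extend, by computing the optimal long-context loss for every Markov order and every depth. One layer attains the bigram loss and three layers attain the entropy rate. For two layers the answer is arithmetic. Let $\pi$ be the stationary probability of the symbol $1$. The optimal two-layer model sees the symbol $j$ steps back exactly when the last $j$ symbols contain $\pi j$ ones, and it sees nothing else of use. Thus for irrational $\pi$ the second layer gains nothing, whereas for $\pi=1/2$ it suffices for every second-order chain. An arbitrarily small change of the kernel can move the optimal loss from nearly $0$ to nearly $\log 2$. The lower bound holds for softmax attention with arbitrary real weights, any embedding dimension, any fixed number of heads, and feed-forward width up to a small power of the context length.

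## 1 Introduction

Markov chains are a convenient test of what transformers can model, because the optimal predictor is known. For binary first-order chains, Makkuva et al. (2024a, Thm. 1) construct a single-layer transformer whose loss equals the entropy rate. The failures that they observe in training are therefore failures of optimization. They leave open the case of higher-order chains and deeper models, and in particular the relation between depth and order.

Their global minima have a notable feature: the positional embedding $\mathbf p_n$ does not depend on $n$. They find the same feature in trained models and attribute it to the time-homogeneity of the source. Higher-order chains are just as homogeneous. To predict them, however, a model has to locate the previous symbol. The causal mask is known to reveal positions when a start token is present (Kazemnejad et al., 2023), but a stationary Markov sequence has no such token. We therefore ask: *how well can a transformer of a given depth, with constant positional embeddings, predict a higher-order Markov chain?*

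We answer this exactly in the long-context limit. Our contributions are as follows:

- We give a formula for the optimal loss at every depth and every order, with or without weight tying (Thm. 1).
- We prove a lower bound for two softmax layers that makes no assumption on precision, weight norms or embedding dimension (Thm. 2). This is the main technical result.
- We match it with a two-layer construction, and show that a third layer removes the obstruction (Thms. 3 and 4).

The main findings are:

- For almost every kernel, two layers are no better than one. For some second-order chains the unigram, a bad *local* minimum in the first-order theory, is asymptotically the *global* optimum.
- The optimal two-layer loss is discontinuous in the kernel, with jumps arbitrarily close to $\log2$, the largest possible (Cor. 1).

**Notation.** We write $[N]=\{1,\dots,N\}$, $x_i^n=(x_i,\dots,x_n)$, $S_n=x_1+\dots+x_n$ and $m_n=S_n/n$. We call $m_n$ the *frequency* at position $n$. The sigmoid is $\sigma$, Shannon entropy is $H$, and the binary entropy function is $h_2$.

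## 2 Background

### 2.1 Transformers

We use the architecture of Makkuva et al. (2024a), with $\ell$ layers and $h$ heads per layer. The symbol $x_n\in\{0,1\}$ is embedded as $\mathbf x_n=x_n\mathbf e+\mathbf p_n\in\mathbb R^d$. Each layer computes

$$
\mathbf y_n=\mathbf x_n+\sum_{e\in[h]}\mathbf W_O^e\sum_{i\in[n]}\mathrm{att}^e_{n,i}\,\mathbf W_V^e\mathbf x_i,\qquad
\mathbf z_n=\mathbf y_n+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf y_n),
$$

and passes $\mathbf z_n$ to the next layer. Here $\mathrm{att}^e_{n,\cdot}$ is the softmax over $i\le n$ of a bilinear form in $(\mathbf x_n,\mathbf x_i)$, and the feed-forward (FF) block has $r\ge1$ hidden units. The prediction is $f_\theta(x_1^n)=\sigma(\langle\mathbf a,\mathbf z_n\rangle+b)$, with $\mathbf z_n$ taken from the last layer. *Weight tying* means $\mathbf a=\mathbf e$.

**Loss.** For context length $N$, the loss is

$$
L(\theta)=-\frac1N\sum_{n\in[N]}\mathbb E\big[x_{n+1}\log f_\theta(x_1^n)+(1-x_{n+1})\log(1-f_\theta(x_1^n))\big].
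$$

### 2.2 Markov chains

Let $(x_n)_{n\in\mathbb Z}$ be a stationary binary Markov chain of order $k$ with all transition probabilities in $(0,1)$. Put $\pi=\mathbb P(x_0=1)$. The unigram loss is $h_2(\pi)$, the bigram loss is $H(x_1\mid x_0)$, and the entropy rate is $H(x_1\mid x_{-k+1}^0)$.

**Balanced lags.** Let $c_j=x_0+x_{-1}+\dots+x_{-j+1}$, with $c_0=0$. A lag $j\ge0$ is *balanced* if $c_j=\pi j$. The *balance record* is

$$
\mathcal R=\{(j,x_{-j}):\ j\ge 0,\ c_j=\pi j\}.
$$

It always contains $(0,x_0)$. If $\pi$ is irrational, it contains nothing else.

## 3 Framework: Position-Free Transformers

**Data.** The input is a fixed chain as in Sec. 2.2.

**Model.** A transformer is *position-free* if $\mathbf p_n=\mathbf p$ for all $n$. All transformers below are position-free unless stated otherwise. The *size* of a transformer is $\max(d,h,r)$. Its weights are arbitrary real numbers and may depend on the kernel and on $N$.

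**Objective.** We want to compute

$$
L_\ell=\lim_{w\to\infty}\ \liminf_{N\to\infty}\ \inf\{L(\theta):\ \theta\text{ has depth }\ell\text{ and size at most }w\}.
$$

### 3.1 The optimal loss

**Theorem 1 (Optimal loss at every depth).** *For every order $k$ and every kernel,*

1. *$L_1=H(x_1\mid x_0)$, the bigram loss;*
2. *$L_2=H(x_1\mid\mathcal R)$;*
3. *$L_\ell=H(x_1\mid x_{-k+1}^0)$, the entropy rate, for all $\ell\ge3$.*

*The values do not change if the weights are tied, or if $\liminf$ is replaced by $\limsup$.*

The proof is in App. D.

**Corollary 1 (Rational and irrational unigrams).**

1. *If $\pi$ is irrational, then $L_2=L_1$. This covers almost every kernel.*
2. *If $k=2$ and $\pi=1/2$, then $L_2$ is the entropy rate.*
3. *Let $\mathbb P(x_{n+1}=1\mid x_{\le n})$ equal $p$ when $x_{n-1}=0$ and $1-q$ when $x_{n-1}=1$. If $p=q$, then $L_2=h_2(p)$. If $p/q$ is irrational, then $L_2=h_2\big(p/(p+q)\big)$, the unigram loss.*

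*Proof.* For (1), $\mathcal R$ reduces to $x_0$. Moreover $\pi$ is a nonconstant rational function of the kernel, so each of its level sets is null. For (2), lag $2$ is balanced exactly when $x_{-1}\ne x_0$, so $\mathcal R$ determines $(x_{-1},x_0)$. In (3), the chain interleaves two independent first-order chains. Hence $\pi=p/(p+q)$ and $x_1$ is independent of $x_0$, and (1) and (2) apply. ∎

**Remark 1.** Take $p=q$ small in (3) and perturb $q$ so that $p/q$ is irrational. Then $L_2$ jumps from nearly $0$ to nearly $\log2$, while the entropy rate hardly moves. The discontinuity is a feature of the limit $N\to\infty$.

## 4 Two-Layer Transformers

### 4.1 The lower bound

**Theorem 2 (Two layers see only the balance record).** *Fix $h$. For each $N$, let $\theta_N$ be a two-layer transformer with $h$ heads, any embedding dimension, and FF width $r\le N^{5^{-h}/15}$. Then*

$$
\liminf_{N\to\infty}L(\theta_N)\ge H(x_1\mid\mathcal R).
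$$

*Proof sketch.* After one layer, position $i$ knows only $(x_i,m_i)$. Rearrange the last $J$ symbols while preserving their balance record. This shifts the sums computed by the second attention layer by a vector $\Delta$. It would not help to show that $\Delta$ is small, since unbounded weights can amplify it. Instead we show that it is hidden by noise.

The noise comes from swaps $01\leftrightarrow10$ in the distant past. An exact identity writes $\Delta$ as a signed sum of boundedly many swap effects, taken at generic real locations. Using o-minimality, we deduce that in *every* linear direction the actual sequence offers polynomially many swaps whose effect is at least a constant multiple of that of $\Delta$. The orientations of these swaps are independent fair coins. A Littlewood–Offord argument then shows that the prediction barely depends on the presence of $\Delta$. The full proof is in App. B. ∎

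### 4.2 A matching construction

**Theorem 3 (Two layers can read the balance record).** *For every $\eta>0$ there are weight-tied two-layer transformers $\theta_N$, of size bounded independently of $N$, with $\limsup_N L(\theta_N)\le H(x_1\mid\mathcal R)+\eta$.*

*Proof sketch.* We have $m_{n-j}-m_n=(jm_n-c)/(n-j)$, where $c$ counts the ones among the last $j$ symbols. This difference has order $N^{-1}$ at an unbalanced lag and order $N^{-3/2}$ at a balanced lag $j\geq1$. The frequencies $m_1,\dots,m_n$ have typical spacing $N^{-3/2}$ near $m_n$. So a bounded number of nearest-neighbor heads can find the balanced lags. The full proof is in App. C. ∎

### 4.3 Does a third layer help?

**Theorem 4 (Three layers suffice).** *For every $\eta>0$ there are weight-tied, single-head, three-layer transformers $\theta_N$, of size bounded independently of $N$, with $\limsup_N L(\theta_N)\le H(x_1\mid x_{-k+1}^0)+\eta$.*

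This is the easy part of the picture. It adapts the averaging construction of Kazemnejad et al. (2023), with the initial run of equal symbols in place of the start token (App. C).

**Remark 2.** The first two layers of that construction serve only to recover the position. With a start token two layers suffice, and with unrestricted $\mathbf p_n$ one layer does. So Thm. 2 does not extend to either of those settings.

## 5 Related Work

The framework is that of Makkuva et al. (2024a). Makkuva et al. (2024b) study its gradient flow, again with constant positional embeddings, and Soltan Mohammadi (2026) takes up its extension to higher-order data. Rajaraman et al. (2024) and Ekbote et al. (2025) show that three and two layers, respectively, represent in-context estimators of any order. Their constructions use positional encodings.

Haviv et al. (2022) observed that causal models learn positions without such encodings, and Kazemnejad et al. (2023) gave a construction from a start token. Without that token, position cannot be recovered on constant inputs (see Furuya et al., 2026). Such inputs are exponentially rare here, and Thm. 4 shows that they do not affect the limiting loss.

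The multi-layer lower bounds of Chen et al. (2024) and Yang et al. (2025) restrict the precision. The latter work also views words as lattice paths and proves insensitivity to reordering, for parameters that do not depend on $N$. Kozachinskiy (2024) proves one-layer lower bounds at infinite precision through VC dimension, and Dooley et al. (2026) develop VC bounds for real-valued transformers. Our target depends on only $k$ symbols, so it has constant communication complexity and constant VC dimension under every split of the input. A different argument is therefore needed. We know of no earlier determination of the optimal two-layer loss in this setting, or of its dependence on rationality.

Several of our tools are classical. These are the use of Sperner's theorem for anti-concentration (Erdős, 1945), the comparison of a polynomial with its derivatives (Kane, 2014), maximum-volume bases (Awerbuch and Kleinberg, 2004), and lattice-point counting in tame sets (Davenport, 1951; Barroero and Widmer, 2014).

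## 6 Conclusion and Open Questions

Position-free solutions of the kind found by Makkuva et al. extend to all Markov orders at depth three, and at no smaller depth. At depth two, the available information is exactly the balance record. These results concern representation. Our constructions use weights that grow with $N$, and we make no claim that training finds them. Open questions include the best width exponent in Thm. 2, a growing number of heads, layer normalization, and larger alphabets.

---

# Appendix

**Organization.** App. A lists the standard results we use. App. B proves the lower bound, App. C gives the constructions, and App. D deduces Thm. 1.

## A Standard Results

The *state* of the chain is its last $k$ symbols. The reversed chain also has order $k$ and positive transition probabilities. Let $\kappa>0$ be a lower bound for the transition probabilities in both directions. The states $0^k$ and $1^k$ carry loops with increments $0$ and $1$, so $S_n$ is nondegenerate and aperiodic. The classical limit theorems for finite chains therefore hold from every initial state, with some $\varsigma>0$.

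**(F1) Invariance principle.** The process $(S_{\lfloor\tau n\rfloor}-\pi\tau n)/\sqrt n$ converges weakly to $\varsigma B_\tau$, where $B$ is Brownian motion. Also, $S_n-\pi n$ is a martingale with bounded increments plus a bounded function of the state.

**(F2) Local limit theorem** (Nagaev, 1957). Let $\varphi$ be the standard normal density. Uniformly in $s$, the probability that $S_n=s$ and that the state at time $n$ is $z$ equals

$$
\mathbb P(x_1^k=z)\,\frac1{\varsigma\sqrt n}\,\varphi\Big(\frac{s-\pi n}{\varsigma\sqrt n}\Big)+o(n^{-1/2}),
$$

where $\mathbb P(x_1^k=z)$ is the stationary probability. In particular, every value of $S_n$ has probability $O(n^{-1/2})$.

**(F3) Uniform finiteness** (o-minimality of the real exponential field; Wilkie, 1996). Call a set *definable* if it is given by a first-order formula over the reals in $+,\times,<,\exp$. For each definable $A\subset\mathbb R^a\times\mathbb R$ there is an $M$ such that every fiber $A_y\subset\mathbb R$ is a union of at most $M$ intervals. Points count as intervals.

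**(F4) Approximation** (Hornik, 1991, Thm. 1). One-hidden-layer networks with a bounded nonconstant activation are dense in $L^1$ of every finite measure on $\mathbb R^a$.

We record one consequence. For bounded $y$,

$$
\mathbb P\big(y+S_t-\pi t\notin[-1,1]\text{ for all }t\le T\big)=O(T^{-1/4}).\tag{1}
$$

Indeed, the walk cannot jump over $[-1,1]$. By optional stopping, it reaches absolute value $T^{1/4}$ before entering that interval with probability $O(T^{-1/4})$. By (F2), it has absolute value at most $T^{1/4}$ at time $T$ with probability $O(T^{-1/4})$.

## B Proof of the Lower Bound

### B.1 Setup and lemmas

Let $\mathcal R_J$ be the part of $\mathcal R$ with lags $j<J$. Two words of length $J$, read as $x_{-J+1}^0$, are *equivalent* if they have the same $c_J$ and the same $\mathcal R_J$. In particular, they end in the same symbol. Given a constant $Z$, call a number $m$ *typical* if $1/Z\le\sqrt N\,|m-\pi|\le Z$.

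**The first layer.** Consider a position with symbol $y$ and frequency $\mu$. First-layer head $i$ puts total weight

$$
\psi_{i,y}(\mu)=\frac{\omega_{i,y}\,\mu}{\omega_{i,y}\,\mu+1-\mu}
$$

on the ones, for some $\omega_{i,y}>0$. Put $\psi_{0,y}=1$. Each FF pre-activation is a linear combination of $\psi_{0,y},\dots,\psi_{h,y}$, so it vanishes identically or has at most $h$ zeros. Hence at most $2rh$ *breakpoints* cut $[0,1]$ into *pieces* on which, for each $y$, the output of the layer is a fixed linear combination of these functions with vector coefficients.

**The second layer.** Let the query position have symbol $x$ and frequency $m$. Consider a key position $(y,\mu)$ with $\mu$ in the same piece as $m$. Head $e$ gives it a score of the form

$$
s_{e,y}(\mu)=\sum_{i,i'=0}^hA_{e,y,i,i'}\,\psi_{i',x}(m)\,\psi_{i,y}(\mu).
$$

Define, by the same formulas for all $\mu\in[0,1]$,

$$
\Phi_y(\mu)=\Big(\mathbf 1\{y=y'\}\,e^{s_{e,y}(\mu)}\,\psi_{i,y}(\mu)\Big)_{y',e,i}\in\mathbb R^D,\qquad D=2h(h+1).
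$$

The contribution of such a key to each softmax numerator and denominator is a fixed linear function of $\Phi_y(\mu)$. We call $(x,\omega,A)$ the *coefficients*. Their number depends only on $h$.

**Swaps.** Suppose $S_{t-1}=s$. Changing $x_tx_{t+1}$ from $01$ to $10$ affects no other position's symbol or frequency. It changes the sum of the vectors $\Phi$ by

$$
v(t,s)=\Phi_1\Big(\frac{s+1}t\Big)-\Phi_0\Big(\frac st\Big)-(\Phi_1-\Phi_0)\Big(\frac{s+1}{t+1}\Big).\tag2
$$

Fix an integer $q\ge2k+2$, with $\pi q\in\mathbb Z$ if $\pi$ is rational. A positive multiple $t$ of $q$ is a *site* if $x_{t-k}^{t+k+1}$ is $0^k\,01\,0^k$ or $0^k\,10\,0^k$. Its *height* is $S_{t-1}-mt$. The two patterns have the same first $k$ symbols, the same last $k$ symbols and the same multiset of $(k+1)$-grams. So flipping a site preserves the probability of the sequence. It also preserves the set of sites and their heights.

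**Suffixes.** If $x_1^n$ has frequency $m$ and ends in the word $w$ of length $J$, then the position at lag $j<J$ has frequency

$$
\frac{mn-c_j}{n-j}=m+\frac{mj-c_j}{n-j},\tag3
$$

where $c_j$ is computed from $w$. For equivalent $w,w'$, let $\Delta=\Delta(n,m)$ be the sum of $\Phi$ over the $J$ positions of $w'$, minus the same sum for $w$. Formulas (2) and (3) also make sense for real $t,s,n,m$.

Put $C_0=D(2J+2)$. For $\lambda\in\mathbb R^D$, we say that a point $(\tau,u)$ *dominates* if

$$
C_0\,|\lambda\cdot v(\tau N,\ m\tau N+u)|\ \ge\ |\lambda\cdot\Delta|.\tag4
$$

For an interval $I$, let $T_{\lambda,I}$ be the set of $\tau$ such that $(\tau,u)$ dominates for all $u\in I$. Let $T_\lambda^\rho$ be the union of $T_{\lambda,I}$ over all closed intervals $I\subset[-2,2]$ of length $\rho$.

Treat the coefficients, $m$, $N$, $\lambda$, $\rho$, the endpoints of $I$ and the number $|\lambda\cdot\Delta|/C_0$ as real parameters. By (F3), there is an $M_0$, **depending only on $h$**, such that $T_{\lambda,I}$, $T^\rho_\lambda$ and every set $\{u\in[-2,2]:(\tau,u)\text{ dominates}\}$ are unions of at most $M_0$ intervals.

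A *system of scales* is a sequence $\Lambda_0,\dots,\Lambda_{M_0}>0$ with $\Lambda_l>10\Lambda_{l-1}$. Its *windows* are the $M_0+1$ disjoint intervals $[1/(5\Lambda_l),\,2/\Lambda_l]$. Its *gaps* are the $M_0$ open intervals between consecutive windows.

We use four lemmas, proved in Secs. B.3–B.6.

**Lemma 1 (Domination).** *Fix $J,\varepsilon,Z,\eta'>0$ and a system of scales with $\Lambda_0$ sufficiently large in terms of $J,\varepsilon,\pi$. There is a partition $\mathcal I$ of $[-2,2]$ into finitely many intervals of equal length with the following property. For all large $N$, all coefficients, all typical $m$ and all equivalent $w,w'$, every real $n\in[\varepsilon N,N]$ outside a set of measure at most $\eta'N$ is* good*, meaning that*

$$
\text{for every }\lambda\in\mathbb R^D,\text{ some gap is contained in }\textstyle\bigcup_{I\in\mathcal I}T_{\lambda,I}.
$$

**Lemma 2 (Many sites).** *Fix $Z,\eta'>0$. There is a system of scales, with $\Lambda_0$ as large as desired, such that the following holds for every such partition $\mathcal I$, every integer $K$, all large $N$ and every deterministic typical $m$. With probability at least $1-\eta'$, each gap contains $K$ disjoint intervals, each of which contains $t/N$ for at least $N^{1/14}$ sites $t$ of height in $I$, for every $I\in\mathcal I$.*

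**Lemma 3 (Anti-concentration).** *Fix $D,h$ and $C_0\ge1$. Let $(v_t)$ be a finite family in $\mathbb R^D$ and let $\Delta\in\mathbb R^D$. Suppose that for every $\lambda$, at least $M$ indices satisfy $C_0|\lambda\cdot v_t|\ge|\lambda\cdot\Delta|$. Let $X=\sum_t\epsilon_tv_t$, with independent uniform $\epsilon_t\in\{0,1\}$. Let*

$$
F=\frac{P_0+\sum_{i=1}^r\zeta_i\,\mathrm{ReLU}(P_i)}{Q},
$$

*where $\zeta_i\in\mathbb R$, the polynomials $P_i,Q$ have degree at most $h$, and $Q>0$ at all values of $X$ and $X+\Delta$. If $M\to\infty$ and $r=o(M^{5^{-h}})$, then, uniformly in all other data,*

$$
\mathbb E\,|\sigma(F(X+\Delta))-\sigma(F(X))|\to0.
$$

**Lemma 4 (The distant past is useless).** *As $J\to\infty$,*

1. *$H(x_1\mid x_0,c_J,x_{\le-J})\to H(x_1\mid x_0)$;*
2. *$\liminf H(x_1\mid\mathcal R_J,c_J,x_{\le-J})\ge H(x_1\mid\mathcal R)$.*

### B.2 Proof of Theorem 2

Write $f=f_{\theta_N}$ and let $n$ be uniform on $[N]$. Fix $J$ and equivalent words $w,w'$. We claim that

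$$
\mathbb E\Big[\mathbf 1\{n\ge J,\ x_{n-J+1}^n=w\}\ \big|f(x_1^{n-J}w)-f(x_1^{n-J}w')\big|\Big]\to0.\tag5
$$

**Constants.** Fix $\varepsilon>0$. By (F1), we can choose $Z$ so that, for large $N$, we have $n\ge\varepsilon N$ and $m_n$ typical with probability at least $1-2\varepsilon$. There are $O(N^{3/2})$ such pairs $(n,S_n)$. By (F2), each has probability $O(N^{-3/2})$. These two implied constants depend only on $\varepsilon$, $Z$ and the kernel.

Fix $\eta'>0$. Take scales from Lemma 2, with $\Lambda_0\ge8/\varepsilon$ large enough for Lemma 1. Take $\mathcal I$ from Lemma 1 and put $K=2M_0|\mathcal I|+1$. Set $m=m_n$. Call a site *active* if $t/N$ lies in a gap and its height lies in $[-2,2]$. There is a constant $C_1$ such that all frequencies in (2) for active sites, and all those in (3), lie within $C_1/N$ of $m$.

**Exceptional endpoints.** Let $E$ be the set of real $(n,S)$ with $\varepsilon N\le n\le N$ and $m=S/n$ typical, such that at least one of the following holds:

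- $m$ is within $C_1/N$ of a breakpoint;
- $n$ is not good, for the coefficients given by the piece containing $m$ and the last symbol of $w$.

Since $dn\,dS=n\,dn\,dm$, Lemma 1 gives $\mathrm{area}(E)\le2Z\eta'N^{3/2}+O(rN)$.

Within one piece, goodness is expressed by a formula that does not depend on $N$ or on the weights, except through its real parameters. By (F3), every horizontal or vertical line therefore meets $E$ in $O(r)$ intervals. On such a line, the number of integers in $E$ is at most the length of the intersection plus $O(r)$. Applying this in each coordinate in turn shows that $E$ has at most $\mathrm{area}(E)+O(rN)$ integer points. As $r=o(\sqrt N)$,

$$
\mathbb P\big((n,S_n)\in E\big)\le O_{\varepsilon,Z}(\eta')+o(1).
$$

**Exceptional paths.** For a fixed typical pair $(n,S)$, the event of Lemma 2 with $m=S/n$ depends only on the first $\varepsilon N/2$ symbols. By (F2) applied to the remaining symbols, the probability that it fails and $S_n=S$ is $O_\varepsilon(\eta'N^{-1/2})$. Summing over the typical $S$, the event fails for $m=m_n$ with probability $O_{\varepsilon,Z}(\eta')$.

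**The remaining case.** Condition on $n$ and on all of $x_1^n$ except the orientations of the active sites. Suppose that the suffix is $w$ and that none of the exceptions above occurs. These conditions do not depend on the orientations, which are independent fair coins $\epsilon_t$. Put $v_t=v(t,S_{t-1})$.

Fix $\lambda$. Since $n$ is good, the sets $T_{\lambda,I}$, $I\in\mathcal I$, cover some gap. Together they have fewer than $K$ boundary points. So one of the $K$ intervals of Lemma 2 in that gap contains no boundary point, and it lies inside a single $T_{\lambda,I}$. Thus at least $N^{1/14}$ active sites satisfy $C_0|\lambda\cdot v_t|\ge|\lambda\cdot\Delta|$.

All positions affected by the flips or by the change of suffix have frequencies in the piece of $m$. The query position has the same symbol and frequency throughout. Hence the second-layer numerators and denominators are affine functions evaluated at $X=\sum\epsilon_tv_t$ for the suffix $w$, and the same functions evaluated at $X+\Delta$ for $w'$. With $Q$ the product of the $h$ denominators, the logit has the form $F$ of Lemma 3. That lemma applies with $M=N^{1/14}$, because $r\le N^{5^{-h}/15}$.

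So the upper limit of the left side of (5) is at most $2\varepsilon+O_{\varepsilon,Z}(\eta')$. Letting $\eta'\to0$ and then $\varepsilon\to0$ proves (5).

**From invariance to loss.** Choose a representative of each equivalence class. Let $\bar f(x_1^n)$ be the value of $f$ after the last $J$ symbols are replaced by their representative, with $\bar f=f$ for $n<J$. By (5), $\mathbb E|f-\bar f|\to0$.

The true conditional probabilities lie in $[\kappa,1-\kappa]$. So clipping predictions to this interval does not increase the loss, and on this interval the loss is $1/\kappa$-Lipschitz. The clipped $\bar f$ depends only on $x_1^{n-J}$ and the class of the suffix. By stationarity,

$$
\liminf_N L(\theta_N)\ge H(x_1\mid\mathcal R_J,c_J,x_{\le-J}).
$$

Let $J\to\infty$ and apply Lemma 4. ∎

### B.3 Proof of Lemma 1

**Step 1: most vectors are dominated.** From a finite family of vectors, choose a basis of its span with maximum volume. By Cramer's rule, every member of the family is a combination of the basis vectors with coefficients in $[-1,1]$.

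Let $\mathsf P$ be a probability measure on $\mathbb R^D$ and let $\delta\in(0,1)$. Call $v$ *exposed* if $\mathsf P\{v':D|\lambda\cdot v'|\ge|\lambda\cdot v|\}<\delta$ for some $\lambda$. Then

$$
\mathsf P(\text{exposed})\le(D+1)\sqrt\delta.\tag6
$$

To see this, draw $v_0,\dots,v_g$ independently from $\mathsf P$, with $g=\lfloor\delta^{-1/2}\rfloor$. Consider the event that for every $\lambda$ some $i\ge1$ has $D|\lambda\cdot v_i|\ge|\lambda\cdot v_0|$. By the basis property and exchangeability, it fails with probability at most $D/(g+1)$. Given an exposed $v_0$, it holds with probability at most $g\delta$. This proves (6).

**Step 2: an exact identity.** Introduce coordinates $(a,b)$ by

$$
\frac{s+1}t=me^{a/N},\qquad1-\frac st=(1-m)e^{b/N}.
$$

The odds of $(s+1)/(t+1)$ equal $(s+1)/(t-s)=\frac m{1-m}e^{(a-b)/N}$. So (2) takes the form

$$
V(a,b)=F_1(a)-F_0(b)-G(a-b),
$$

where $F_1(a)=\Phi_1(me^{a/N})$ and $F_0(b)=\Phi_0(1-(1-m)e^{b/N})$. In particular,

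$$
V(a+z,b+z)-V(a,b)=[F_1(a+z)-F_1(a)]-[F_0(b+z)-F_0(b)].\tag7
$$

Give a suffix position of frequency $\mu$ the coordinate $a=N\log(\mu/m)$ if its symbol is $1$, and $b=N\log\frac{1-\mu}{1-m}$ if its symbol is $0$. The balanced positions of $w$ and $w'$ agree in symbol and frequency, so they cancel in $\Delta$. The remaining positions of the two words include equally many ones and equally many zeros. Pairing them gives

$$
\Delta=\sum_i[F_1(a_i')-F_1(a_i)]+\sum_i[F_0(b_i')-F_0(b_i)].
$$

Now multiply $\mu$ over all the ones of a suffix and $1-\mu$ over all its zeros. With $S=mn$ and falling factorials, the product is $(S)_{c_J}(n-S)_{J-c_J}/(n)_J$. This is the familiar exchangeability of sampling without replacement. The product is the same for $w$ and $w'$, and so

$$
z:=\sum_i(a_i'-a_i)=-\sum_i(b_i'-b_i).
$$

For any $\alpha,\beta$, put $\beta_i=\beta+\sum_{l\le i}(a_l'-a_l)$ and $\alpha_i=\alpha+\sum_{l\le i}(b_l'-b_l)$. Then

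$$
\begin{aligned}
\Delta={}&\sum_i[V(a_i',\beta_i)-V(a_i,\beta_{i-1})]-\sum_i[V(\alpha_i,b_i')-V(\alpha_{i-1},b_i)]\\
&-[V(\alpha,\beta+z)-V(\alpha-z,\beta)].
\end{aligned}\tag8
$$

Indeed, by (7) and telescoping, the first line equals $\Delta+[F_1(\alpha)-F_1(\alpha-z)]-[F_0(\beta+z)-F_0(\beta)]$. The second line removes the last two brackets. The identity has at most $2J+2$ terms.

**Step 3: the points in (8) are generic.** Fix a scale $\Lambda$ and put $\bar\pi=1-\pi$. Let $\nu=n/N$, $\pi\alpha$ and $\bar\pi\beta$ be independent and uniform on $[\varepsilon,1]$, $[\Lambda,2\Lambda]$ and $[\Lambda,2\Lambda]$ respectively.

By (3), as functions of $\nu$, the coordinates of a position at lag $j$ converge in $C^1$ to

$$
\frac{\pi j-c_j}{\pi\nu}\quad(\text{symbol }1),\qquad-\frac{\pi j-c_j}{\bar\pi\nu}\quad(\text{symbol }0),
$$

uniformly over typical $m$. **The numerator is nonzero because the lag is unbalanced.** So each of $a_i,a_i',b_i,b_i'$ is bounded in terms of $J,\varepsilon,\pi$ and has a bounded density. Since $\alpha$ and $\beta$ are independent of $\nu$, each point $(a,b)$ in (8) has a bounded density in the plane.

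The map $(a,b)\mapsto(\tau,u)=(t/N,\ s-mt)$ is injective. On compact subsets of $\{\pi a+\bar\pi b>0\}$, it converges in $C^1$ to the diffeomorphism

$$
(a,b)\mapsto\Big(\frac1{\pi a+\bar\pi b},\ \frac{-\bar\pi b}{\pi a+\bar\pi b}\Big).
$$

At the points in (8), $\pi a+\bar\pi b$ lies in $[\Lambda-O(1),4\Lambda+O(1)]$, and the limiting $|u|$ is at most $1+O(1/\Lambda)$. So for large $\Lambda_0$ and $N$, all their images lie in the rectangle $\Omega=[1/(5\Lambda),2/\Lambda]\times[-2,2]$. Each image has a density bounded independently of $N$ and $m$. The points do not depend on the coefficients.

**Step 4: conclusion.** Let $\mathsf P$ be the law of $v(\tau N,m\tau N+u)$ for uniform $(\tau,u)\in\Omega$. By (6) and Step 3, the probability that some value of $V$ in (8) is exposed is $O(\sqrt\delta)$. Choose $\delta$ so that these probabilities, summed over the scales, are at most $\eta'$. Then for all $n$ outside a set of measure $\eta'N$, at each scale there are $\alpha,\beta$ for which no value of $V$ in (8) is exposed.

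Fix such an $n$, any $\lambda$, and a scale. Some value $V$ in (8) satisfies $(2J+2)|\lambda\cdot V|\ge|\lambda\cdot\Delta|$. It is not exposed, so at least a $\delta$ fraction of $\Omega$ dominates. Hence for some $\tau$ in the window, the dominating $u$ have measure at least $4\delta$. They therefore contain a closed interval of length $\rho=2\delta/M_0$.

Thus $T_\lambda^\rho$ meets all $M_0+1$ windows. It has at most $M_0$ components, so one component meets two windows and contains a gap. Finally, if the intervals of $\mathcal I$ have length at most $\rho/2$, then $T^\rho_\lambda\subset\bigcup_{I\in\mathcal I}T_{\lambda,I}$. ∎

### B.4 Proof of Lemma 2

Put $W_t=S_t-mt$. Almost surely, $B_\tau/\tau$ is unbounded above and below as $\tau\downarrow0$. So, given $\Lambda_0$, we can choose $\Lambda_1,\Lambda_2,\dots$ successively so that the following has probability more than $1-\eta'/2$: the left half of each gap contains a time with $\varsigma B_\tau>Z\tau$ and a time with $\varsigma B_\tau<-Z\tau$. By (F1), for large $N$ and with probability at least $1-\eta'/2$, the walk $W$ then changes sign, and so enters $[-1,1]$, while $t/N$ is in the left half of each gap.

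It now suffices to prove the following statement for each $I\in\mathcal I$, uniformly in typical $m$.

> $(\star)$ After any stopping time $t_0$ with $|W_{t_0}|\le k+4$, with conditional probability $1-o(1)$, at least $N^{1/14}$ sites of height in $I$ are completed within $N^{2/3}$ steps.

Indeed, $|W|\le k+4$ again when such a site is completed. So we can apply $(\star)$ successively $K|\mathcal I|$ times in each gap, which takes $o(N)$ steps. Let $I^\circ$ be the middle third of $I$.

**Reaching the right phase.** If $\pi$ is irrational, put $t_1=t_0$. If $\pi$ is rational, let $t_1$ be the first time after $t_0$ at which $|W_{t_1}|\le1$ and $-(m-\pi)t_1\in I^\circ+\mathbb Z$. The second condition holds on a periodic union of intervals, with period at most $Z\sqrt N$ and lengths at least $|I^\circ|\sqrt N/Z$.

The process $N^{-1/4}W_{t_0+\lfloor\tau\sqrt N\rfloor}$ converges to $\varsigma B_\tau$. Cut Brownian time into cells of length $|I^\circ|/(2Z)$. Almost surely there is a stretch of consecutive cells, of total length at least $2Z$, in each of which $B$ takes both signs. This is because the zeros of $B$ are unbounded, and after each zero the next cells have this property with probability bounded below. Such a stretch contains a whole cell on which the phase condition holds. Hence $t_1-t_0\le N^{0.6}$ with probability $1-o(1)$.

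**Producing sites.** Freeze the drift by putting $\widetilde W_t=S_t-\pi t-(m-\pi)t_1$. Define the frozen height of a site $t$ as $S_{t-1}-\pi t-(m-\pi)t_1$. For $t-t_1=o(\sqrt N)$, it differs from the true height by $o(1)$.

Whenever $|\widetilde W_{t'}|\le1$, some continuation of bounded length produces a site with frozen height in $I^\circ$. To see this, choose $t\in q\mathbb Z$, with $t-t'$ large but bounded, such that $-\pi t-(m-\pi)t_1\in I^\circ+\mathbb Z$. For irrational $\pi$ this is possible because the multiples of $\pi q$ are dense modulo $1$. For rational $\pi$ it holds for all $t\in q\mathbb Z$, by the choice of $t_1$. The required number of ones between $t'$ and $t$ is $\pi(t-t')+O(1)$, which is compatible with the pattern of a site. Such an attempt therefore succeeds with conditional probability at least a constant $c>0$.

Make $\lceil N^{1/13}\rceil$ attempts, waiting before each one until $|\widetilde W|\le1$. By (1), all waits are at most $N^{1/3}$, except with probability $O(N^{1/13-1/12})$. The total time is then $O(N^{1/13+1/3})=o(\sqrt N)$. The number of successes stochastically dominates a binomial variable of mean at least $cN^{1/13}$, so it exceeds $N^{1/14}$ with probability $1-o(1)$. This proves $(\star)$. ∎

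### B.5 Proof of Lemma 3

Assume $\Delta\ne0$. Successively remove $\lfloor M/D\rfloor$ maximum-volume bases $\mathcal B_1,\mathcal B_2,\dots$, each one a basis for the span of the vectors that remain. Let $K_l$ be the convex hull of $\pm\mathcal B_l$. Every vector that remains at stage $l$ lies in $DK_l$. Fewer than $M$ vectors were removed before that stage, so $|\lambda\cdot\Delta|\le C_0D\max_{u\in K_l}\lambda\cdot u$ for all $\lambda$. By separation,

$$
K_{l'}\subset DK_l\quad(l'\ge l),\qquad\Delta\in C_0DK_l.\tag9
$$

Condition on the coins outside the bases. This only translates the polynomials. Say that $P$ is *stable on $x+Y$* if $|P(x+y)-P(x)|\le|P(x)|/2$ for all $y\in Y$. A stable polynomial has constant sign in $\{-,0,+\}$ on that set.

**Claim.** *Take $s$ consecutive bases. Let $X'$ be their part of the sum $X$, and let $K'$ be the hull of the last one. If $\deg P\le j$ and $R\ge1$, then*

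$$
\mathbb P(P\text{ is not stable on }X'+RK')\le A_j\,R\,s^{-5^{-j}},
$$

*where $A_j$ depends only on $j$ and $D$.*

We use induction on $j$. The case $j=0$ is trivial, and bounded $s$ is absorbed in $A_j$. Call the last $s_2=\lceil s^{2\cdot5^{-j}}\rceil\le s/2$ bases *fine* and the others *coarse*. Let $X_1$ be the coarse sum and $K^*$ the hull of the last coarse basis. Put $R'=D^2s_2+DR$. By (9), $R'K^*$ contains every combination of fine vectors with coefficients in $[0,1]$, plus any element of $RK'$.

Apply the induction hypothesis to the directional derivative $\partial_uP$ for each of the at most $Ds_2$ fine vectors $u$. All of these are stable on $X_1+R'K^*$, except with probability

$$
O\big(R\,s_2^2\,s^{-5\cdot5^{-j}}\big)=O\big(R\,s^{-5^{-j}}\big).
$$

Fix such an $X_1$, and let $\gamma$ be the maximum of $|\partial_uP(X_1)|$ over the last basis. Then $|P(X'+y)-P(X')|\le\frac32R\gamma$ for $y\in RK'$. So instability requires $|P(X')|<3R\gamma$, and in particular $\gamma>0$.

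By (9), each fine basis contains a vector $u$ with $|\partial_uP(X_1)|\ge\gamma/D$. Select one from each and fix the other fine coins. Flipping a selected coin from $0$ to $1$ changes $P(X')$ by at least $\gamma/(2D)$, with a sign that does not depend on the other coins. After reorienting the coins, the outcomes for which $P(X')$ lies in a given half-open interval of length $\gamma/(2D)$ therefore form an antichain. By Sperner's theorem, they have probability at most $s_2^{-1/2}$. Hence $\mathbb P(|P(X')|<3R\gamma)\le13DR\,s_2^{-1/2}$, which proves the claim.

Now fix $s$. Among all the bases, call the last $s$ fine and the others coarse, and define $X_1,K^*,K'$ as before. By the claim, all of $P_1,\dots,P_r$ are stable on $X_1+(D^2s+C_0D)K^*$, except with probability $O_s(rM^{-5^{-h}})=o(1)$. Given such an $X_1$, there is a single polynomial $P$ of degree at most $h$ with $F=P/Q$ at all possible values of $X$ and $X+\Delta$.

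For $\vartheta\in\mathbb R$, apply the claim to $P-\vartheta Q$ and the fine bases, with $R=C_0D$. The events $F(X)>\vartheta$ and $F(X+\Delta)>\vartheta$ then differ with probability $O(s^{-5^{-h}})$. Integrating against $\sigma'(\vartheta)\,d\vartheta$ gives

$$
\mathbb E\,|\sigma(F(X+\Delta))-\sigma(F(X))|\le O(s^{-5^{-h}})+o(1).
$$

Since $s$ is arbitrary, the lemma follows. ∎

### B.6 Proof of Lemma 4

(1) By (F2) and Scheffé's lemma, the conditional law of $((x_0,x_1),c_J)$ given $x_{\le-J}$ is within $o(1)$ in total variation of a product law. The first factor is the stationary law of $(x_0,x_1)$, and the second does not depend on $x_{\le -J}$. The conditional entropies therefore converge.

(2) For irrational $\pi$ this is (1), so let $\pi$ be rational. Read the chain backwards. By Eq. (1), $c_j-\pi j$ visits $[-1,1]$ infinitely often. From each visit it hits $0$ within bounded time with probability bounded below. So there are infinitely many balanced lags $0=j_0<j_1<\cdots$.

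Put $U_i=(x_{-j_i},\dots,x_{-j_i+k})$, and note that $U_0$ contains $x_1$. The sequence $(j_i,U_i)$ is Markov, and $\mathcal R$ reveals one function of each of its terms. So $(U_i)$ is a time-inhomogeneous Markov chain conditionally on $\mathcal R$.

Take two values of $U_i$ with the same first symbol. The corresponding laws of $x_{<-j_i}$ have density ratio within $\kappa^{\pm k}$. Under both, $U_{i+k}$ and the rest of the record are the same functions of $x_{<-j_i}$. Hence, conditionally on $\mathcal R$, any two rows of the transition matrix from $U_i$ to $U_{i+k}$ have ratio within $\kappa^{\pm2k}$. By Doeblin's argument, $U_i$ forgets $U_0$ at a geometric rate. Thus $H(x_1\mid\mathcal R,U_i)\to H(x_1\mid\mathcal R)$.

Given $(\mathcal R,U_i)$, the symbol $x_1$ is independent of $x_{<-j_i}$. On the event $j_i\le J$, the triple $(\mathcal R_J,c_J,x_{\le-J})$ is a function of $(\mathcal R,x_{\le-j_i})$. This event has probability tending to $1$, and the optimal predictors have loss at most $\log(1/\kappa)$. So the lower limit in (2) is at least $H(x_1\mid\mathcal R,U_i)$ for every $i$. ∎

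## C Proofs of the Upper Bounds

Throughout, $n$ is uniform on $[N]$. We take $\mathbf e=\mathbf a$ to be the first basis vector and $\mathbf p$ to be the second, which supplies biases. Intermediate quantities are written to fresh coordinates. A head with zero scores is called *uniform*.

**Lemma 5 (Readout).** *Let $Y$ be a function of the last $J$ symbols. Suppose that a transformer of bounded size makes a vector $X$ of fixed dimension available, as a linear function of the input to its last FF block. Suppose that the laws of $X$ are tight as $N$ varies, and that there are disjoint compact sets $K_y$, independent of $N$, with $\liminf_N\mathbb P(X\in K_Y)\ge1-\eta$. Then a last FF block of bounded width gives $\limsup_NL\le H(x_1\mid Y(x_{-J+1}^0))+O_\kappa(\eta)$.*

*Proof.* Choose a continuous function $G$, with $|G|\le\log(1/\kappa)$, that equals the log-odds of $\mathbb P(x_1=1\mid Y=y)$ on $K_y$. The laws of $X$ have weakly compact closure. For each law in the closure, (F4) gives a network $\widehat G$ with activation $\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$ and $\mathbb E|\widehat G-G|<\eta$. As $|\widehat G-G|$ is bounded and continuous, the same network works on a weak neighborhood of that law. So finitely many networks cover all $N$.

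Let the FF block add $\widehat G(X)-x_n$ to the first coordinate, and take $b=0$. The logit is then $\widehat G(X)$. The loss is $1$-Lipschitz in the logit, which gives the bound. ∎

### C.1 Proof of Theorem 3

For irrational $\pi$, apply Lemma 5 with $X=Y=x_n$. So let $\pi$ be rational, with denominator $b_0$. Since $H(x_1\mid\mathcal R_J)\to H(x_1\mid\mathcal R)$, it suffices to verify the hypotheses of Lemma 5 for $Y=\mathcal R_J$, with failure probability $O(\eta)$. Choose $\varepsilon,Z$ so that $n\ge\varepsilon N$ and $m_n$ is typical, except with probability $\eta$.

**Step 1: isolation.** Let $1\le j<J$ with $\pi j\in\mathbb Z$; no other positive lag can be balanced. Put $n'=n-j$ and $\mu_j=(S_n-\pi j)/n'$. If $j$ is balanced, then $m_{n'}=\mu_j$. Otherwise $|m_{n'}-\mu_j|\ge1/N$. We claim that, for $\xi<1/(2Z)$ and uniformly in $n\ge\varepsilon N$,

$$
\mathbb P\big(m_n\text{ is typical and }|m_i-\mu_j|\le\xi N^{-3/2}\text{ for some }i\le n,\ i\ne n'\big)\le O_{\varepsilon,Z}(\sqrt\xi)+o(1).\tag{10}
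$$

Fix a typical value $S$ of $S_n$, and let $g=\gcd(S-\pi j,n')$. The integer $n'$ has $N^{o(1)}$ divisors. Each divisor above $\xi\sqrt N$ divides $S-\pi j$ for $O(1/\xi)$ typical values $S$. By (F2), the values with $g>\xi\sqrt N$ therefore have total probability $o(1)$, and we discard them.

Every $i$ in (10) belongs to

$$
\mathcal A=\{0\le i\le n:\ \mathrm{dist}(i\mu_j,\mathbb Z)\le\xi/\sqrt N\},
$$

a set that contains $0$ and $n'$. Let $l>0$ be the difference of two elements of $\mathcal A$. Then $l(\mu_j-\pi)$ is within $2\xi/\sqrt N$ of a multiple of $1/b_0$. Since $1/Z\le\sqrt N|\mu_j-\pi|\le2Z$, that multiple is nonzero, and so $l\ge\sqrt N/(4b_0Z)$. In particular, $\mathcal A\subset[0,n']$ for large $N$.

For $0\le i<n'$, the residues $i(S-\pi j)\bmod n'$ take each multiple of $g$ exactly $g$ times. Hence $|\mathcal A|\le2\xi\sqrt N+g+1\le4\xi\sqrt N$.

For $i\in\mathcal A\setminus\{0,n'\}$, the event in (10) forces a single value of $S_i$. By (F2), this value and $S_n=S$ occur together with probability $O\big(N^{-1/2}(i^{-1/2}+(n'-i)^{-1/2})\big)$. By the spacing of $\mathcal A$, the sum over $i$ is

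$$
O\Big(N^{-1/2}\sum_{l\le4\xi\sqrt N}(l\sqrt N)^{-1/2}\Big)=O\big(\sqrt{\xi/N}\big).
$$

Summing over the $O(\sqrt N)$ typical values $S$ proves (10). Fix $\xi$ so small that the events (10), over all $j$, have total probability at most $\eta$ for large $N$.

**Step 2: a clock.** Let $q>b_0$ be a large prime. For $0<a<q$, let $N_a=\#\{i\ge1:m_i=a/q\}$. These counts are almost surely finite, because $a/q\ne\pi$. We claim that some $N_a$ equals $1$, with probability tending to $1$ as $q\to\infty$.

With probability tending to $1$ we have $0<S_q<q$, and then the value $m_q$ can recur only at multiples $lq$. By (F2), a recurrence with $2\le l\le l_0$ has probability $O(l_0/\sqrt q)$. A later recurrence requires $\sup_{i\ge l_0q}|m_i-\pi|\ge|m_q-\pi|$. By Doob's inequality on dyadic blocks, the left side has second moment $O(1/(l_0q))$. On the other hand, $\sqrt q(m_q-\pi)$ has a nondegenerate Gaussian limit. Taking $l_0$ large and then $q$ large proves the claim.

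Fix $q$ so that the claim fails with probability at most $\eta$. Put $u_a=(N/n)\,\#\{i\le n:m_i=a/q\}$. For some constant $C$ and all large $N$, with probability $1-O(\eta)$, all $u_a$ lie in $\{0\}\cup[1,C]$ and the smallest positive one equals $\tau=N/n$.

**Step 3: the network.** Let $\Gamma$ be a finite set of positive transcendental numbers such that every point of $[1,J/\varepsilon]$ is at distance less than $\xi/(8Z)$ from $\Gamma$. Put $\phi_\gamma(m)=m+\gamma(m-\pi)/N$.

A first-layer head with score $x_i\log\omega$ and value $x_i$ returns $\omega m/(1+(\omega-1)m)$. For $\omega\ne1$, this is an invertible affine function of $1/(1+(\omega-1)m)$. So $|\Gamma|+2$ heads provide $m_i$, $1/(1+m_i)$ and every $1/(1+\phi_\gamma(m_i))$ at each position $i$. The first FF block computes each indicator $\mathbf 1\{m_i=a/q\}$ with three units, as a tent function of half-width $1/(qN)$.

In the second layer, a uniform head gives the numbers $u_a$. For each $\gamma\in\Gamma$, another head uses the bilinear score

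$$
-\beta\Big[\frac{1+m_i}{1+\phi_\gamma(m_n)}+\frac{1+\phi_\gamma(m_n)}{1+m_i}\Big].
$$

As $\beta\to\infty$, it selects the frequency nearest to $\phi_\gamma(m_n)$ in the coordinate $\log(1+\mu)$. There is no tie between distinct frequencies. If $m_n\ne\pi$, this is because $(1+\phi_\gamma(m_n))^2$ is irrational. If $m_n=\pi$, then $m_n$ itself is an exact match.

Let $y_\gamma$ be the attended average of the symbols. Let $d_\gamma$ be $N^{3/2}$ times the difference between the attended average of the frequencies and $\phi_\gamma(m_n)$. For each $N$, take $\beta$ so large that both are within $1/N$ of their limits on all inputs. Position $n$ is always a candidate, so $|d_\gamma|=O(1+\sqrt N|m_n-\pi|)$. Hence $X=(x_n,(u_a)_a,(d_\gamma,y_\gamma)_\gamma)$ is tight.

**Step 4: decoding.** We have $\mu_j=\phi_{jN/n'}(m_n)$. So if $|\gamma-j\tau|<\xi/(8Z)$, then $|\phi_\gamma(m_n)-\mu_j|\le(\xi/8+o(1))N^{-3/2}$. Outside the events (10), every such $\gamma$ therefore satisfies

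- $|d_\gamma|\le\xi/4$ and $|y_\gamma-x_{n-j}|\le1/4$, if $j$ is balanced;
- $|d_\gamma|\ge\xi/2$, if $j$ is unbalanced.

For each value $y$ of $\mathcal R_J$, let $K_y$ be the set of vectors in a large fixed closed box that meet three conditions. First, the first coordinate is the symbol of $y$ at lag $0$. Second, all $u_a$ lie in $\{0\}\cup[1,C]$, and the smallest positive one, $\tau$, exists and is at most $1/\varepsilon$. Third, the inequalities above hold as prescribed by $y$, for all the lags $j$ of Step 1 and all $\gamma\in\Gamma$ with $|\gamma-j\tau|<\xi/(8Z)$.

These sets are compact, disjoint and independent of $N$. We have $X\in K_{\mathcal R_J}$ with probability $1-O(\eta)$, so Lemma 5 applies. ∎

### C.2 Proof of Theorem 4

Let $T$ be the length of the initial run of equal symbols. It is almost surely finite. The first layer computes $m_i$ with a uniform head, and then

$$
\mathrm{ReLU}(1-Nm_i)+\mathrm{ReLU}(1-N(1-m_i))=\mathbf 1\{i\le T\}.
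$$

A uniform head in the second layer gives $g_i=\min(T,i)/i$. The third head uses the score $-2N^2g_i$.

Put $s=TN^2/n^2\ge1$, which is tight, and $\vartheta=e^{-2s}<1/2$. For $n-j\ge T$ we have $N^2(g_{n-j}-g_n)=sjn/(n-j)$. So the weight of lag $j$, relative to lag $0$, is at most $\vartheta^j$, and it is asymptotic to $\vartheta^j$ for fixed $j$. Positions before $T$ have negligible weight. Let $X$ consist of the attended averages of $x_i$ and of $N^2(g_i-g_n)$. Then, up to an error that tends to $0$ in probability,

$$
X=\Big((1-\vartheta)\sum_{j\ge0}\vartheta^jx_{n-j},\ \ \frac s{e^{2s}-1}\Big).
$$

For each $C$, the right side is a continuous injective function of $(s,(x_{n-j})_{j\ge0})$ on the compact space $[1,C]\times\{0,1\}^{\mathbb N}$. Indeed, the second coordinate determines $s$, and the first then determines the symbols because $\vartheta<1/2$. So the $2^k$ values of $x_{n-k+1}^n$ have disjoint compact images. Choose $C$ with $\mathbb P(s>C)\le\eta$, and apply Lemma 5 to small disjoint closed neighborhoods of these images. ∎

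For Remark 2, note that a start token supplies the marker without the first layer. An unrestricted $\mathbf p_i$ supplies $g_i=1/i$ without the first two.

## D Proof of Theorem 1

(1) A one-layer prediction is a function of $(x_n,m_n)$ by Sec. B.1. So its loss at any position $n\ge J$ is at least $H(x_1\mid x_0,c_J,x_{\le-J})$. Lemma 4 gives $L_1\ge H(x_1\mid x_0)$. Lemma 5 with $X=Y=x_n$ gives the reverse inequality, as does Thm. 1 of Makkuva et al. (2024a).

(2) Combine Thm. 2, applied to near-optimal models of a fixed size, with Thm. 3.

(3) No predictor has loss below the entropy rate. Thm. 4 gives the reverse inequality for $\ell=3$, and further layers can be set to the identity.

The lower bounds hold without weight tying and for the lower limit in $N$. The upper bounds hold with weight tying and for the upper limit. This proves the last assertion of the theorem. ∎
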